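# A short proof of the centrality theorem for warmstarting in primal-dual column generation

Claude

*Autonomous unpublished manuscript*

**Keywords:** interior point methods, warmstarting, column generation, linear programming, symmetric neighbourhood

## Abstract

This paper gives a short proof of the warmstarting theorem of Gondzio and González-Brevis. For non-negative constraint matrices, a bounded well-centred iterate and sufficiently shallow cuts, the theorem provides a strictly feasible point in an expanded neighbourhood of the central path. The proof treats old and new components together, splitting each complementarity product into two non-negative terms. It needs fewer assumptions and gives smaller upper bounds. It covers all feasible directions that obey two upper bounds, which the original proof also uses, and shows that such directions exist. Some restriction of this kind is necessary: an example shows that the statement in the 2012 report is false if the primal direction is only required to be optimal for its auxiliary problem.

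## 1 Introduction

Interior point methods (IPMs) are often applied to sequences of related linear programs. In column generation, each program is obtained from its predecessor by appending variables. The last iterate then usually violates the new dual constraints, and repairing it may destroy the centrality on which an IPM depends [10]. A warmstarting strategy therefore has to control feasibility and centrality together.

Mitchell [9] has used projections to recover an interior point after cuts or variables are added. Gondzio [4] has repaired the primal and dual solutions separately in a cutting plane scheme. Goffin and Vial [3] have obtained restoration directions for multiple central cuts from Dikin ellipsoids. For perturbations of the data, Yildirim and Wright [11] have analysed least-squares and Newton corrections of stored iterates, and Gondzio and Grothey [8] have studied reoptimization in the symmetric neighbourhood used below. Benson and Shanno [1] and Engau, Anjos and Vannelli [2] have instead relaxed the problem with auxiliary variables.

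The closest work is that of Gondzio and González-Brevis [5], whose strategy is designed for the primal-dual column generation method [7]. They have computed the correction from two auxiliary linear programs. Their main result, Theorem 4.7, places every complementarity product of the corrected point in $[\delta\gamma\mu,\,6\mu/\gamma]$, where $\mu$ and $\gamma$ describe the old neighbourhood and $\delta$ is explicit. Their Theorem 4.8 deduces a bound on the duality gap. All numbering and comparisons here refer to the report [5]. We have not been able to consult the full text of the journal version [6], and we know of no independent proof.

In this paper we reprove both results with the same parameters and the same condition on the depth of the cuts. The original argument bounds relative changes of the variables and then makes four estimates, from above and from below for the old and the new components. We write the whole dual slack vector as a reference vector $p$ plus a correction $h\ge0$, and use

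$$x^w_js^w_j=x^w_jp_j+x^w_jh_j .$$

The first term is already centred and the second is small, for old and new components alike. This removes the relative changes, the lower bound on the old slacks and two assumptions of [5]. We keep two ingredients of [5]: a constant dual step with its norm estimate, and the minimum norm primal correction, for which [5] follows [11]. Both are proved below, and no result of [5] is used.

One point about the statement needs care. In [5] the directions are chosen "from" the auxiliary problems, and the proof then applies two bounds to them, namely [5, (4.11) and (4.22)]. We cover every feasible choice that satisfies those bounds. The second bound, however, does not follow from optimality. If the theorem is read as a claim about the optimizer of the unmodified primal auxiliary problem, its upper bound is false, as we show.

Sections 2 and 3 fix the notation. Section 4 contains the proof, Section 5 the counterexample and Section 6 the conclusions.

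## 2 Primal-dual interior point methods

Consider the primal-dual pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{2.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. A feasible point $(x,y,s)$ has duality gap $c^Tx-b^Ty=x^Ts$, and it is strictly feasible if $(x,s)>0$. For $\gamma\in(0,1)$ and $\mu>0$, the symmetric neighbourhood $\mathcal N_s(\gamma,\mu)$ consists of the strictly feasible points with

$$\gamma\mu\le x_js_j\le\mu/\gamma,\qquad j=1,\dots,n.$$

We write $e$ for a vector of ones and $\|\cdot\|$ for the Euclidean or spectral norm. Vector inequalities are componentwise.

## 3 Column generation

Suppose that (2.1) is the current restricted master problem, and that the oracle returns $k\ge1$ columns $\bar A\in\mathbb R^{m\times k}$ with costs $\bar c$. With $\hat A=[A\ \ \bar A]$ and $\hat c=(c,\bar c)$, the new pair is

$$\min\{\hat c^Tx:\hat Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\hat A^Ty+s=\hat c,\ s\ge0\}.\tag{3.1}$$

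Each new column is a cut in the dual space. At a stored iterate $(x^0,y^0,s^0)$ of (2.1), the depths of the cuts are the absolute values of the entries of

$$r=\bar A^Ty^0-\bar c .$$

## 4 Warmstarting strategy

Let $\alpha$ be the smallest positive entry of $\bar A$. Let $\sigma_0$ be the smallest singular value of $A$, and let $\sigma=\max\{\|A\|,\|\bar A\|\}$. We make the following assumptions.

**(H.1)** $A\ge0$, $\bar A\ge0$, and no column of $\bar A$ is zero.

**(H.2)** $(x^0,y^0,s^0)\in\mathcal N_s(\gamma,\mu)$ and $\|(x^0,s^0)\|_\infty\le U$.

**(H.3)** $\|r\|_\infty\le\eta$, where $\eta=\dfrac{\gamma\mu\alpha}{\sqrt m\,U\sigma}$.

These follow from the hypotheses of [5, Theorem 4.7]. In particular, a zero column with negative reduced cost would make the new problem unbounded, which is excluded there. We do not need the further hypotheses $U^2>1$ and $r>0$.

With $\nu=\min\{\mu,1/\mu\}$, the remaining parameters of [5] are

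$$C=\frac{\gamma\sigma_0\alpha}{\sqrt{km}\,U^2\sigma^2},\qquad \delta=\frac{C\nu}{1+C\nu},\qquad \xi=\frac{(1-\delta)\gamma\nu\sigma_0}{\sqrt k\,U\sigma}.$$

Our $\mu,U,\delta,\xi,\eta$ are denoted there by $\mu_0,\mathcal U_v,\delta_l,\bar x^w_j,\bar s_j$. Note that $0<\delta<1$ and $(1-\delta)C\nu=\delta$. Therefore

$$\xi\eta=(1-\delta)C\nu\,\gamma\mu=\delta\gamma\mu.\tag{4.1}$$

Finally, put

$$\rho=\gamma\mu/U,\qquad \tau=2\eta/\alpha,\qquad d=r+\eta e .$$

The auxiliary objectives use the index sets $\mathcal B_0=\{j:x^0_j\ge s^0_j\}$ and $\mathcal N_0=\{j:x^0_j<s^0_j\}$.

### 4.1 Dual feasibility

The dual step is $\Delta y=-u$. After its slack variables are eliminated, problem [5, (4.7)] becomes

$$\mathcal D_{aux}:\qquad \min\ f^Tu\quad\text{s.t.}\quad \bar A^Tu\ge d,\quad u\ge0,$$

where $f_i=\sum_{j\in\mathcal B_0}A_{ij}/s^0_j$, or $f=e$ if $\mathcal B_0=\emptyset$. The resulting change in the $n+k$ dual slacks is

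$$h=\hat A^Tu-(0,d).$$

**Lemma 4.1** *Under (H.1)–(H.3), $u=\tau e$ is feasible for $\mathcal D_{aux}$. Every feasible $u$ gives $h\ge0$, and also $h\le2\rho e$ if $u\le\tau e$.*

**Proof.** By (H.3), $0\le d\le2\eta e=\alpha\tau e$. Every column of $\bar A\ge 0$ has an entry of at least $\alpha$, so $\tau e$ is feasible. Feasibility and $A\ge0$ give $h\ge0$. The columns of $\hat A$ have norm at most $\sigma$, so $0\le u\le\tau e$ implies $h_j\le\sigma\|u\|\le\sigma\sqrt m\,\tau=2\rho$. □

### 4.2 Primal feasibility

Each new primal variable is given the value $\xi$. The old ones are corrected through problem [5, (4.15)], which is

$$\mathcal P_{aux}:\qquad \min\ \sum_{j\in\mathcal N_0}\frac{|\Delta x_j|}{x^0_j}\quad\text{s.t.}\quad A\Delta x=-\xi\bar Ae,\quad x^0+\Delta x\ge\delta x^0 .$$

**Lemma 4.2** *Under (H.1)–(H.2), $\Delta x=-\xi A^T(AA^T)^{-1}\bar Ae$ is feasible for $\mathcal P_{aux}$, and $|\Delta x_j|\le(1-\delta)x^0_j$ for all $j$. Moreover, $\xi\le U$.*

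**Proof.** The equality constraint clearly holds. We have $\|A^T(AA^T)^{-1}\|=1/\sigma_0$, $\nu\le\mu$ and $x^0_j\ge\gamma\mu/s^0_j\ge\rho$. Hence, for every $j$,

$$\|\Delta x\|\le\frac{\sqrt k\,\sigma}{\sigma_0}\,\xi=\frac{(1-\delta)\gamma\nu}{U}\le(1-\delta)\rho\le(1-\delta)x^0_j .$$

This gives the bound on $|\Delta x_j|$, and with it feasibility. Since $\sqrt k\,\sigma\ge\sigma_0$, the same chain gives $\xi\le x^0_j\le U$. □

### 4.3 Centrality

Let $p=(s^0,\eta e)$. With old and new components stacked, the warmstart of [5] is

$$x^w=(x^0+\Delta x,\ \xi e),\qquad y^w=y^0-u,\qquad s^w=p+h.\tag{4.2}$$

**Theorem 4.3** *Let (H.1)–(H.3) hold. Then $\mathcal D_{aux}$ and $\mathcal P_{aux}$ have feasible solutions with*

$$u\le\tau e,\qquad \Delta x\le x^0.\tag{4.3}$$

*For every such pair, optimal or not, the point (4.2) is strictly feasible for (3.1), and*

$$\delta\gamma\mu\ \le\ x^w_js^w_j\ \le\ \Big(\frac2\gamma+4\gamma\Big)\mu\ <\ \frac{6\mu}{\gamma},\qquad j=1,\dots,n+k.\tag{4.4}$$

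*Strict feasibility and the lower bound hold for all feasible $u$ and $\Delta x$, even without (4.3).*

**Proof.** Lemmas 4.1 and 4.2 supply a pair that satisfies (4.3).

Take any feasible pair. The constraints of $\mathcal P_{aux}$ give $\hat Ax^w=b$ and $x^w>0$. Since $\hat A^Ty^0+p=\hat c+(0,d)$, we have $\hat A^Ty^w+s^w=\hat c$, and $s^w\ge p>0$. Now write

$$x^w_js^w_j=x^w_jp_j+x^w_jh_j.\tag{4.5}$$

The first term is at least $\delta x^0_js^0_j\ge\delta\gamma\mu$ for $j\le n$, and it equals $\delta\gamma\mu$ for $j>n$ by (4.1). The second term is non-negative. This proves the lower bound.

Under (4.3), $x^w_j\le2x^0_j$ for $j\le n$, so the first term is at most $2\mu/\gamma$ for all $j$. Also $x^w\le2Ue$ and $h\le2\rho e$, so the second term is at most $4U\rho=4\gamma\mu$. □

This is the conclusion of [5, Theorem 4.7], with a smaller upper bound. The bounds used in the original proof are $u\le\tau e$ (from [5, (4.11) and (4.24)]) and $|\Delta x_j|\le(1-\delta)x^0_j$ (which is [5, (4.22)]). They imply (4.3), so every direction to which that proof applies is covered.

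### 4.4 Algorithm

Suppose that iterates $(x^t,y^t,s^t)\in\mathcal N_s(\gamma,\mu_t)$ have been stored, with $\mu_t=(x^t)^Ts^t/n$ and $\|(x^t,s^t)\|_\infty\le U$. When new columns arrive, the procedure of [5], with (4.3) made explicit, is as follows.

**Algorithm 1** Warmstart with bounded directions

- **Step 1.** Among the stored iterates that satisfy (H.3) with $\mu=\mu_t$, take one with the smallest $\mu_t$ as $(x^0,y^0,s^0)$. If there is none, use a coldstart.
- **Step 2.** Solve $\mathcal D_{aux}$ and $\mathcal P_{aux}$ with the bounds (4.3) added.
- **Step 3.** Restart the IPM from (4.2).

Both feasible sets in Step 2 are non-empty and compact, so optimal solutions exist. Alternatively, the explicit directions of Lemmas 4.1 and 4.2 may be used.

The bound on $u$ only breaks ties. If $u$ is feasible and $u_i>\tau$, then every constraint with $\bar A_{ij}>0$ is slack, and $u_i$ can be lowered to $\tau$ without raising the cost. Thus the optimal value is unchanged. Moreover, every vertex of $\mathcal D_{aux}$ satisfies the bound, and so does every optimal solution when $f>0$. When some $f_i=0$, a tie-breaking rule is needed, because $u_i$, and with it some $s^w_j$, is unbounded on the optimal set.

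**Theorem 4.4** *Let (H.1) hold, and suppose that Step 1 finds an iterate, with parameter $\mu$. Then the warmstart of Algorithm 1 is strictly feasible, satisfies (4.4), and has duality gap*

$$(x^w)^Ts^w\le(2+4\gamma)(n+k)\mu .$$

**Proof.** Apply Theorem 4.3 and sum (4.5) over $j$. The first terms contribute at most $2(x^0)^Ts^0+k\delta\gamma\mu\le2(n+k)\mu$. The second terms contribute at most $4\gamma(n+k)\mu$. □

This implies the bound $6(n+k)\mu/\gamma$ of [5, Theorem 4.8], and shows that the factor $1/\gamma$ is unnecessary.

## 5 Numerical example

We now show that optimality in $\mathcal P_{aux}$ cannot replace the bound $\Delta x\le x^0$. For $0<t\le1/10$, take

$$A=\begin{bmatrix}1+t^2&1-t^2&1&0\\1-t^2&1+t^2&0&1\end{bmatrix},\qquad \bar A=\begin{bmatrix}0\\1\end{bmatrix},$$

$$x^0=(2t,\,1,\,t^2,\,t^2),\qquad y^0=0,\qquad s^0=(t/2,\,t^2,\,1,\,1).$$

Set $b=Ax^0$, $c=s^0$, $\gamma=1/2$, $U=2$ and $\bar c=-\eta$.

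The iterate lies on the central path with $\mu=t^2$, and $\mathcal N_0=\{3,4\}$. The new column has reduced cost $-\eta<0$, so (H.3) holds. The eigenvalues of $AA^T$ are $5$ and $1+4t^4$, so $\sigma=\sqrt5$ and $\sigma_0=\sqrt{1+4t^4}$. Since $b\le2e$ and every column has an entry of at least $1$, all primal feasible points of both problems are bounded by $U$. Thus the hypotheses of [5, Theorem 4.7] hold, and the non-zero entries and singular values stay bounded away from zero and infinity as $t\to0$.

Here $C<1$, so $\delta<t^2$ and

$$\xi=\frac{(1-\delta)\sqrt{1+4t^4}}{4\sqrt5}\,t^2\in\Big[\frac{t^2}{10},\frac{t^2}{8}\Big].$$

The first two columns of $A$ are independent. Hence the only solution of $A\Delta x=-\xi\bar A$ with objective value zero is

$$\Delta x=\frac\xi4\,\big(t^{-2}-1,\ -t^{-2}-1,\ 0,\ 0\big).$$

It satisfies $\Delta x_1\ge(1-t^2)/40\ge1/50$ and $\Delta x_2\ge-(1+t^2)/32>\delta-1$. It is therefore feasible, and so it is the unique optimal solution of $\mathcal P_{aux}$.

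Every feasible $u$ gives $s^w_1\ge s^0_1$, whence

$$x^w_1s^w_1\ \ge\ \frac1{50}\cdot\frac t2\ =\ \frac{\mu}{100\,t}.$$

For $t=10^{-4}$ this product is at least $100\mu$. The bounds stated in [5] are $12\mu$ for each product and $60\mu$ for the whole duality gap, so both fail. Letting $t\to0$ shows that no other constant can replace $6$. Requiring the warmstart itself to be bounded by $U$ does not help, since the dual optimum $u=(0,2\eta)$ gives $\|(x^w,s^w)\|_\infty\le2$.

The failure arises because the objective of $\mathcal P_{aux}$ ignores the variables in $\mathcal B_0$. One of them may be small and still receive a large increase.

## 6 Conclusions

Under (H.1)–(H.3), the centrality and duality gap results of [5] follow from two norm estimates and the splitting (4.5). They hold for all feasible directions that satisfy (4.3), and such directions are available in closed form. Without (4.3), strict feasibility and the lower bound on the products remain true, but the upper bounds can fail even when both auxiliary problems are solved exactly. Adding (4.3) to those problems as simple bounds secures the full guarantee.
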